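# When Distance and Signed Area or Volume Constraints Determine a Generic Rigid Formation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Signed areas and volumes are added to distance-based formation controllers to exclude flipped, flexed and reflected shapes. We determine exactly when they do so, for generic desired formations whose distance graph is rigid. In every dimension $d\ge2$, and for any choice of constrained simplices, either every generic formation is determined up to rotation and translation or none is. A rank test decides which case occurs. When the test fails, the undirected distance and volume gradient law has a stable incorrect formation for every generic target and all positive gains. In the plane, the test is equivalent to a graph condition that can be checked in polynomial time. Also in the plane, we characterize when the signs of the areas, without their values, suffice for all generic targets.

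## I. Introduction

In formation control, a group of agents must acquire a given shape from local measurements. When the agents have no common coordinate frame, the shape is usually encoded by some of the inter-agent distances. Rigidity of the distance graph makes the desired shape an isolated solution of these constraints, but not the only one. A controller can therefore drive every error to zero and still produce the wrong formation.

Several works have attacked this difficulty with additional constraints. Signed areas were used in [1] for three and four agents, and volumes were used in [2]. In [3], distances and $n-2$ signed areas were shown to determine an $n$-agent Henneberg framework, and a directed controller was based on this fact. Related controllers for sequentially built graphs appeared in [4], [5], and an infinitesimal theory of signed constraints in [6]. To our knowledge, no necessary and sufficient condition has been given for such constraints to remove all ambiguities.

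For distances alone, the corresponding question is global rigidity. It was settled for generic frameworks by a stress test in every dimension [7], [8], and by a graph condition in the plane [9], [10]. These results cannot exploit orientation: the frameworks of [3] are not globally rigid when $n\ge4$. Nor is it evident that the answer is the same for all generic targets once volumes are involved. With volumes alone, uniqueness up to volume-preserving affine maps is not a generic property [11].

This paper answers the question for generic formations on an arbitrary rigid graph, with an arbitrary set of constrained simplices. We first show that one signed volume fixes the entire oriented shape of its simplex (Lemma 2). We then prove that uniqueness is a generic property in every dimension $d\ge2$, and characterize it by a rank test (Theorem 1). In the plane we give a combinatorial characterization, and a second one for the case where only the signs of the areas are prescribed (Theorem 2). One consequence is that triangulation is necessary when a minimally rigid graph is supplemented only by areas of its own triangles.

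Our sufficiency proof builds on the shared stresses of [7]. The necessity proof adapts the strategy of [8], which counts solutions modulo two inside a stress kernel. Orientations force us to shrink this kernel and to count over a branched cover of the space of distances. A related use of parity and indefinite metrics appears in [12]. The planar proof uses the edge-deletion idea of [9], and a merging rule similar to those used for ruler-and-compass solvability [13].

## II. Background Material

### A. Frameworks and Stresses

Let $G=(V,E)$ be an undirected graph with $V=\{1,\dots,n\}$, where $n\ge d+1$ and $d\ge2$. A configuration $p$ consists of points $p_i\in\mathbb R^d$. We also view it as $d$ coordinate vectors $p^1,\dots,p^d\in\mathbb R^n$. For a subspace $K\subseteq\mathbb R^n$, we write $p\in K^d$ if all these vectors lie in $K$. The configuration is *generic* if its coordinates are algebraically independent over $\mathbb Q$.

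For $x,y\in\mathbb R^n$, define $x*y\in\mathbb R^E$ by $(x*y)_{ij}=(x_i-x_j)(y_i-y_j)$. The edge function and rigidity matrix are given by
$$\gamma_G(p)=\sum_k p^k*p^k,\qquad R(p)u=\sum_k p^k*u^k.$$
The graph is *rigid* if $R(p)$ has rank $dn-\binom{d+1}{2}$ for generic $p$. Its kernel then consists of the infinitesimal translations and rotations.

Each $\omega\in\mathbb R^E$ defines a symmetric matrix $\Omega$ by $x^\top\Omega y=\omega^\top(x*y)$. We call $\omega$ a *stress* of $(G,p)$ if $\omega^\top R(p)=0$, or equivalently $\Omega p^k=0$ for all $k$.

**Lemma 1** ([7, Prop. 3.3]). Let $f$ be a polynomial map with rational coefficients. If $p$ is generic and $f(q)=f(p)$, then the Jacobians $Df(p)$ and $Df(q)$ have the same image.

### B. Signed Volume

A *simplex* is a set $\tau=\{i_0<\dots<i_d\}\subseteq V$. Its edges need not belong to $G$. Its signed volume, or signed area when $d=2$, is
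$$S_\tau(p)=\frac1{d!}\det\begin{bmatrix}1&\cdots&1\\ p_{i_0}&\cdots&p_{i_d}\end{bmatrix}.$$

Fix a generic $p$. For $x\in\mathbb R^n$, let $\nabla_\tau x$ be the gradient of the affine function that takes the value $x_i$ at $p_i$ for $i\in\tau$. For a configuration $u$, let $A_\tau(u)$ be the matrix with rows $(\nabla_\tau u^k)^\top$. Then
$$u_i-u_j=A_\tau(u)(p_i-p_j)\quad(i,j\in\tau),\qquad S_\tau(u)=S_\tau(p)\det A_\tau(u).\tag{1}$$

We borrow the following term from [3].

**Definition 1.** Configurations $p$ and $q$ are *strongly congruent* if they differ by a direct isometry, that is, $q_i=Ap_i+b$ for all $i$, with $A\in SO(d)$.

**Lemma 2.** Let $G$ be rigid and $p$ generic. If $\gamma_G(q)=\gamma_G(p)$ and $S_\tau(q)=S_\tau(p)$, then $A_\tau(q)\in SO(d)$.

*Proof.* See Appendix A.

### C. Rigid Graphs in the Plane

Let $d=2$. Rank and dependence of edges refer to the rows of $R(p)$ at a generic $p$. A single edge counts as a rigid graph. A *Laman graph* is a rigid graph with independent edges. A *Henneberg graph* is a Laman graph grown from an edge by repeatedly adding a vertex with two edges. Its edge lengths and triple orientations determine it up to strong congruence when no three points are collinear, since each added vertex is then uniquely located.

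A *circuit* is a minimal dependent edge set, and a *bridge* is an edge in no circuit. A graph with at least two edges and no isolated vertices is *M-connected* if any two edges lie in a common circuit. The *M-components* of a graph are its maximal M-connected subgraphs and its bridges. We use the following standard facts [10].

- A circuit on $k$ vertices is rigid and has $2k-2$ edges.
- The M-components are rigid, they partition the edges, and their ranks add up to the rank of the graph.
- Rigid graphs on at least three vertices are 2-connected.
- Two rigid graphs sharing at least two vertices have a rigid union.

**Lemma 3.**

(a) [14] Suppose an M-connected subgraph of $G$ contains three internally disjoint paths from $i$ to $j$. If $p$ is generic and $\gamma_G(q)=\gamma_G(p)$, then $\|q_i-q_j\|=\|p_i-p_j\|$.

(b) [15] Let $v_1,v_2,v_3$ be distinct vertices of a Laman graph. Suppose its rigidity matrix is rank deficient whenever they are collinear. Then there are vertex sets $X_1,X_2,X_3$, each inducing a Laman subgraph, with $X_1\cap X_2=\{v_3\}$, $X_1\cap X_3=\{v_2\}$ and $X_2\cap X_3=\{v_1\}$.

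The next lemma is a known fact on pinned frameworks (cf. [16]).

**Lemma 4.** Let $I\subseteq V$, and let $F$ be a set of edges, each with an end in $I$. Place the vertices outside $I$ at distinct points. Consider the submatrix of $R$ with the rows of $F$ and the columns of $I$. Its maximum rank over the positions of $I$ does not depend on the placement of the other vertices.

*Proof.* See Appendix B.

Call a graph *saturated* if every pair $i,j$ as in Lemma 3(a) is adjacent. A *clique tree* is a graph obtained from a complete graph by repeatedly gluing on a complete graph along one edge. It has a spanning Henneberg subgraph.

**Lemma 5.** The edges of a saturated rigid graph can be partitioned into clique trees, called *units*, with the following properties.

(a) The ranks of the units add up to $2n-3$. Two units share at most one vertex, and every triangle lies in one unit.

(b) Suppose a family of $r\ge2$ units has a rigid union. Let $c_v$ count its members containing $v$, and call $v$ a *pin* if $c_v\ge2$. Then
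$$2\sum_{v\text{ pin}}(c_v-1)=3r-3.\tag{2}$$
Every member has at least two pins, and some member has exactly two.

*Proof.* See Appendix C.

## III. Problem Statement

Consider $n$ agents with positions $q_i(t)\in\mathbb R^d$ and a desired configuration $p$. Distances are controlled on the edges of $G$, and signed volumes on a set $T$ of simplices. It does not matter which agent is responsible for a constraint, so edge directions are ignored. We assume throughout:

**Condition 1.** $G$ is rigid in $\mathbb R^d$.

**Condition 2.** $p$ is generic.

The distance and volume errors are
$$z_{ij}=\|q_i-q_j\|^2-\|p_i-p_j\|^2\quad(ij\in E),\qquad \tilde S_\tau=S_\tau(q)-S_\tau(p)\quad(\tau\in T).\tag{3}$$

We say that $(G,T)$ *determines* $p$ if every $q$ at which all these errors vanish is strongly congruent to $p$. It *determines $p$ by signs* if this remains true when $\tilde S_\tau=0$ is weakened to $S_\tau(q)S_\tau(p)>0$. Our objective is to recognize these properties from $G$ and $T$.

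## IV. Test Formulation

### A. Formations in Any Dimension

Let $G^T$ be the graph obtained from $G$ by adding all edges of all simplices in $T$. Define
$$K_0=\{x\in\mathbb R^n:\ \Omega x=0\text{ for every stress of }(G^T,p)\}.$$
Given $K_j$, look for $\tau,\sigma\in T$ such that the linear map
$$x\mapsto\nabla_\tau x-\nabla_\sigma x\tag{4}$$
has rank exactly one on $K_j$. If such a pair exists, let $K_{j+1}$ be the kernel of (4) in $K_j$. Otherwise stop and set $K=K_j$.

Every subspace of $K_0$ on which no map (4) has rank one survives each step. Hence $K$ is the largest such subspace, and it does not depend on the choices made. It contains $\mathbf 1,p^1,\dots,p^d$. Its dimension is the same for all generic $p$, because the construction is linear algebra over the rational function field $\mathbb Q(p)$.

Our main result is the following.

**Theorem 1.** Let $G$ be rigid in $\mathbb R^d$, with $d\ge2$ and $n\ge d+1$, and let $T$ be any set of simplices. The following are equivalent.

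(a) $(G,T)$ determines some generic configuration.

(b) $(G,T)$ determines every generic configuration.

(c) $T\ne\emptyset$ and $\dim K=d+1$.

*Proof.* In this proof, $*$, $\gamma$, $R$ and stresses refer to $G^T$. Clearly (b) implies (a).

*Step 1: (c) implies (b).* Let the errors (3) vanish at $q$. By Lemma 2, each $A_\tau(q)$ with $\tau\in T$ is a rotation, so $\gamma(q)=\gamma(p)$. By Lemma 1, every stress of $p$ is a stress of $q$. Thus $q\in K_0^d$.

Suppose $q\in K_j^d$, and let $\tau,\sigma$ be the pair defining $K_{j+1}$. Then $A_\tau(q)-A_\sigma(q)$ has rank at most one. Two rotations that agree on a hyperplane are equal, so $q\in K_{j+1}^d$. By induction, $q\in K^d$. Under (c), $q$ is therefore an affine image of $p$. The linear part is the rotation $A_\tau(q)$ for any $\tau\in T$, which proves (b).

It remains to show that (a) implies (c). Suppose $(G,T)$ determines a generic $p$. Then $T\neq\emptyset$, since the mirror image must be excluded. Assume, for a contradiction, that $\dim K=D+1$ with $D>d$.

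*Step 2: A linear space of distances.* We claim that
$$x,y\in K_j\quad\Longrightarrow\quad x*y=R(p)u\ \text{ for some }u\in K_j^d.\tag{5}$$
The case $j=0$ is a form of a result in [8], and we give a direct proof. The vector $x*y$ is orthogonal to all stresses, so it equals $R(p)u$ for some $u$.

Since $p$ is generic, the stress space and $K_0$ have constant dimension and vary smoothly near $p$. Take any stress $\omega$ and any direction $v$. Extend $\omega$ and $x$ smoothly along $p+\varepsilon v$, as a stress and a vector of $K_0$ respectively. Differentiating at $\varepsilon=0$ gives
$$\dot\Omega p^k=-\Omega v^k,\qquad \dot\Omega x=-\Omega\dot x.$$
Because $\Omega y=0$, we obtain
$$0=y^\top\dot\Omega x=\dot\omega^\top R(p)u=\sum_k(u^k)^\top\dot\Omega p^k=-\sum_k(u^k)^\top\Omega v^k.$$
As $v$ and $\omega$ are arbitrary, $u\in K_0^d$.

Now assume (5) for $j$. Let $x,y\in K_{j+1}$, and take $u\in K_j^d$ with $x*y=R(p)u$. Let $\tau,\sigma$ define $K_{j+1}$. A quadratic form is determined by its values on the edge vectors of a nondegenerate simplex. Hence $A_\tau(u)$ and $\nabla_\tau x(\nabla_\tau y)^\top$ have the same symmetric part, and likewise for $\sigma$.

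The gradients of $x$ and $y$ agree on $\tau$ and $\sigma$, so $A_\tau(u)-A_\sigma(u)$ is skew-symmetric. It also has rank at most one, so it is zero. Thus $u\in K_{j+1}^d$, which proves (5).

It follows that
$$L:=\operatorname{span}\{x*y:x,y\in K\}=R(p)K^d.\tag{6}$$
The kernel of $R(p)$ lies in $K^d$, so
$$m:=\dim L=d(D+1)-\tbinom{d+1}{2}=\tbinom{d+1}{2}+d(D-d).$$

*Step 3: Counting complex solutions.* Choose a basis $\mathbf 1,x^1,\dots,x^D$ of $K$ with $x^k=p^k$ for $k\le d$. Put $P_i=(x_i^1,\dots,x_i^D)^\top$. Since the graph is connected, the edge vectors $P_i-P_j$ span $\mathbb R^D$. Each real $d\times D$ matrix $M$ gives a configuration $q_i=MP_i$, and $M_0=[I\ \ 0]$ gives $p$. Two matrices give strongly congruent configurations exactly when they differ by a left factor in $SO(d)$.

For a symmetric $D\times D$ matrix $g$, put $\ell(g)_{ij}=(P_i-P_j)^\top g(P_i-P_j)$ on the edges of $G^T$. The image of $\ell$ is $L$, and $\gamma(q)=\ell(M^\top M)$.

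For $\tau\in T$, let $W_\tau$ be the span of the $P_i-P_j$ with $i,j\in\tau$. The matrix $M_0$ maps $W_\tau$ isomorphically onto $\mathbb R^d$. Let $B_\tau$ be the $D\times d$ matrix with range $W_\tau$ and $M_0B_\tau=I$. Then $A_\tau(q)=MB_\tau$, and the rank of (4) on $K$ is
$$\operatorname{rank}(B_\tau-B_\sigma)=d-\dim(W_\tau\cap W_\sigma).$$
List the distinct matrices $B_\tau$ as $B_1,\dots,B_t$, with ranges $W_1,\dots,W_t$. Because the test has stopped,
$$\dim(W_a\cap W_b)\le d-2\qquad(a\ne b).\tag{7}$$

Each simplex of $T$ is a clique of $G^T$, so $B_a^\top gB_a$ depends only on $\lambda=\ell(g)$. Denote it by $C_a(\lambda)$. The map $C_a$ is linear and onto the symmetric $d\times d$ matrices. Set $\delta_a=\det C_a$ and
$$\mathcal Y=\{(\lambda,s)\in L_{\mathbb C}\times\mathbb C^t:\ s_a^2=\delta_a(\lambda)\text{ for all }a\}.$$
The distances and volumes of $q$ are recorded by
$$\psi(M)=\big(\ell(M^\top M),\det(MB_1),\dots,\det(MB_t)\big)\in\mathcal Y.$$

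We show that $\mathcal Y$ is irreducible. The symmetric determinant is an irreducible polynomial, hence so is each $\delta_a$. No two of them are proportional. Indeed, a positive semidefinite $g$ whose kernel is a line in $W_a$ not contained in $W_b$ gives $\delta_a=0\ne\delta_b$. Thus no nonempty product of distinct $\delta_a$ is a square, and their square roots generate an extension of degree $2^t$ of the function field of $L_{\mathbb C}$. The ring $\mathbb C[L][s]/(s_a^2-\delta_a)_a$ is free over $\mathbb C[L]$ and embeds in this extension. So $\mathcal Y$ is irreducible, of dimension $m$.

To remove rotations, let $\mathcal X$ be the complex variety of triples $(C,\rho,Z)$ such that $C$ is symmetric of size $d$, $Z$ has size $d\times D$, and
$$\rho^2=\det C\ne0,\qquad ZB_1=I.$$
It also has dimension $m$. Define $\Phi:\mathcal X\to\mathcal Y$ by
$$\Phi(C,\rho,Z)=\big(\ell(Z^\top CZ),\rho\det(ZB_1),\dots,\rho\det(ZB_t)\big).$$
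The general fibers of $\Phi$ are finite and, since $\mathcal Y$ is irreducible, have a common cardinality $N$. Hence there is a nonzero polynomial $h$ such that the fiber over $(\lambda,s)\in\mathcal Y$ has exactly $N$ points whenever $h(\lambda)\ne0$.

Suppose $(\lambda,s)\in\mathcal Y$ is real and $C_1(\lambda)$ is positive definite. Every point of its fiber has $C=C_1(\lambda)$ and $\rho=s_1$. The real points of the fiber then correspond bijectively to the rotation classes of real solutions of $\psi(M)=(\lambda,s)$, through
$$M=FZ,\qquad F^\top F=C,\qquad \det F=\rho.\tag{8}$$
The inverse correspondence takes $F=MB_1$. Nonreal points occur in conjugate pairs. Therefore, if also $h(\lambda)\ne0$,
$$\#\{\text{rotation classes of real }M:\ \psi(M)=(\lambda,s)\}\equiv N\pmod 2.\tag{9}$$

*Step 4: $N$ is odd.* At $\lambda_0=\gamma(p)$, every $C_a$ is the identity. For real $\lambda$ near $\lambda_0$, take $s_a=\sqrt{\delta_a(\lambda)}>0$.

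By (6), the map $M\mapsto\ell(M^\top M)$ has rank $m$ at $M_0$. By (8), it factors through the real points of $\mathcal X$ near $(I,1,M_0)$, which form an $m$-dimensional manifold. The inverse function theorem gives exactly one solution class near that of $M_0$, for every $\lambda$ close to $\lambda_0$.

There are no other classes when $\lambda$ is close enough. Otherwise we could take a sequence of solutions with $\lambda\to\lambda_0$ that stays away from the class of $M_0$. It is bounded, because the edge vectors span $\mathbb R^D$. A limit point would give a configuration with zero errors that is not strongly congruent to $p$, contrary to (a).

Choosing such a $\lambda$ with $h(\lambda)\ne0$, we conclude from (9) that $N$ is odd.

*Step 5: $N$ is even.* For a subspace $U\subseteq\mathbb R^D$, let $\Pi$ be the orthogonal projection onto $U^\perp$. Put $\lambda=\ell(\Pi-\varepsilon I)$ with $\varepsilon>0$ small.

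**(Case 5a)** Suppose $t=1$. Since $D>d$, some edge vector $P_i-P_j$ lies outside $W_1$. Let $U$ be its span. Then $C_1(\lambda)$ is positive definite, while $\lambda_{ij}<0$.

**(Case 5b)** Suppose $t\ge2$. By (7), there is a two-dimensional $U\subseteq W_2$ with $U\cap W_a=0$ for all $a\ne2$. Then $C_a(\lambda)$ is positive definite for $a\ne2$. The matrix $C_2(\lambda)$ has two negative and $d-2$ positive eigenvalues.

In both cases, $C_1(\lambda)$ is positive definite and all $\delta_a(\lambda)$ are positive, so $\lambda$ lifts to a real point of $\mathcal Y$. The negative entry or eigenvalue shows that $\lambda\ne\ell(M^\top M)$ for every real $M$. These properties persist under small changes of $\lambda$ in $L$, so we may assume $h(\lambda)\neq0$. By (9), $N$ is even. This contradicts Step 4. ∎

**Corollary 1.** Assume Conditions 1 and 2.

(a) If Theorem 1(c) holds, every trajectory along which the errors (3) tend to zero approaches the set of configurations strongly congruent to $p$.

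(b) If it fails, then for all positive gains the law $\dot q=-\nabla\mathcal V(q)$, with
$$\mathcal V=\sum_{ij\in E}\alpha_{ij}z_{ij}^2+\sum_{\tau\in T}\beta_\tau\tilde S_\tau^2,$$
converges to an incorrect shape from a nonempty open set of initial conditions.

*Proof.* In (a), the trajectory is bounded modulo translation and all its limit points have zero errors. In (b), Theorem 1 gives an incorrect zero $q$ of $\mathcal V$. By Lemma 1, $R(q)$ has the same rank as $R(p)$. The direct isometric images of $q$ thus form a manifold of minima on which the Hessian is positive definite in the normal directions. This manifold attracts a neighborhood of $q$. ∎

**Remark 1.** For fixed $d$, the test makes polynomially many rank computations. After denominators are cleared, the matrix entries are polynomials in $p$ of degree $O(n)$. Evaluation at a random integer configuration therefore decides Theorem 1(c) in randomized polynomial time.

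### B. Planar Formations

For $d=2$, let $\operatorname{cl}(G,T)$ be the graph obtained from $G$ by applying the following rules until neither adds an edge.

**Rule 1.** Join two vertices if some M-connected subgraph contains three internally disjoint paths between them.

**Rule 2.** If two cliques share at least two vertices, and each contains a triple of $T$, make their union a clique.

Both rules are monotone, so their order does not matter. The closure can be computed in polynomial time. Rule 1 requires only M-components and vertex connectivity. Once it is exhausted, the maximal cliques are those of the units in Lemma 5.

**Theorem 2.** Let $G$ be rigid in the plane, with $n\ge3$, and let $T$ be a nonempty set of triples.

(a) $(G,T)$ determines every generic configuration by signs if and only if $\operatorname{cl}(G,T)$ is complete.

(b) If $\operatorname{cl}(G^T,T)$ is complete, then $(G,T)$ determines every generic configuration. Otherwise it determines no generic configuration.

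*Proof.* By Lemma 2, $(G,T)$ determines a generic $p$ exactly when $(G^T,T)$ determines it by signs. So (b) follows from (a) and Theorem 1. We prove (a).

*Step 1: Sufficiency.* Let $q$ have the edge lengths of a generic $p$ and the same signs on $T$. We check that each added edge has the same length in $p$ and $q$. For Rule 1 this is Lemma 3(a). For Rule 2, each clique is carried from $p$ to $q$ by an isometry, which is direct because it preserves a sign. The two direct isometries agree at two points, so they coincide. If the closure is complete, $p$ and $q$ are therefore congruent. They are strongly congruent because $T\ne\emptyset$.

*Step 2: An ambiguity on a subgraph.* Suppose $H=\operatorname{cl}(G,T)$ is not complete, and divide it into units. We will choose a spanning Henneberg subgraph in each unit. By Lemma 5(a), their union $H_0$ is a Laman graph on $V$.

We construct a set $J\subseteq V$ inducing a Laman subgraph $J_0$ of $H_0$, and configurations $p^{(\nu)},q^{(\nu)}$ of $J$ with a common limit $\bar p$, such that:

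- $p^{(\nu)}$ is generic;
- $q^{(\nu)}$ has the same lengths on $J_0$, but is not strongly congruent to $p^{(\nu)}$;
- the points of $\bar p$ are distinct, and no triple of $T$ contained in $J$ is collinear in $\bar p$.

**(Case 2a)** Suppose some unit is not complete. Let $J$ be its vertex set, and choose the Henneberg subgraphs arbitrarily. The unit has two maximal cliques sharing an edge. By Rule 2, one of them, say $Q$, contains no triple of $T$. Note that $|Q|\ge3$.

Let $\bar p$ place $Q$ at distinct points of a line, with no other collinear triples. Take generic $p^{(\nu)}\to\bar p$. The rest of the unit consists of branches attached along edges of $Q$. To obtain $q^{(\nu)}$, reflect $Q$ in the line, and move each branch by the direct isometry that matches its attaching edge. These direct isometries tend to the identity, so $q^{(\nu)}\to\bar p$. All edge lengths of the unit are preserved, while the orientation of $Q$ is reversed.

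**(Case 2b)** Suppose every unit is complete. Then there are at least two units. Take a minimal family of $r\ge2$ units with a rigid union. By (2), $r$ is odd. If $r=3$, the pins would form a triangle lying in no single unit. Hence $r\ge5$.

Let $J$ be the set of pins. In each member of the family, grow the Henneberg subgraph on its pins first, and call this initial subgraph a *part*. By (2), the parts have $2|J|-3$ edges in total, so they form a Laman graph $J_0$.

We claim that a proper subset $X\subset J$ inducing a Laman subgraph lies in one part. Otherwise the units in which $X$ has edges number at least two and have a rigid union. By minimality, they are the whole family. Counting edges part by part gives
$$2|X|-3\le 2|X|+2\sum_{v\in X}(c_v-1)-3r.$$
Together with (2), this forces $X=J$, proving the claim.

By Lemma 5(b), one part is a single edge $e$. Start from a generic configuration of $J$ and keep the lengths of $J_0-e$ fixed. Remove direct isometries by fixing the position of another edge. By Lemma 1, the resulting configurations form a compact smooth curve. Let $\Gamma$ be its component through the starting point. Along $\Gamma$, each part other than $e$ keeps its shape, since it is a Henneberg graph that starts with no collinear triple.

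The squared length of $e$ is analytic on $\Gamma$. It is not constant, because $J_0$ has full rank at the starting point. Let $\bar p$ be a point where it is largest. The tangent to $\Gamma$ there is a nontrivial infinitesimal motion of $J_0$, so the rigidity matrix of $J_0$ is rank deficient at $\bar p$.

Every value slightly below the maximum is attained near $\bar p$ on both sides. Choose such values tending to the maximum and transcendental over the field generated by the other squared lengths. This gives distinct $p^{(\nu)},q^{(\nu)}\in\Gamma$ tending to $\bar p$. The $2|J|-3$ squared lengths of $p^{(\nu)}$ are algebraically independent, so an arbitrarily small direct isometry makes it generic.

It remains to prove that $\bar p$ has no collinear triple. Suppose $\tau=\{v_1,v_2,v_3\}$ is one. The $2|J|-4$ fixed squared lengths are algebraically independent. After a generic direct isometry, the coordinates of $\bar p$ therefore have transcendence degree at least $2|J|-1$. The rational polynomials vanishing at that point are then exactly the multiples of the irreducible polynomial $S_\tau$. In particular, $J_0$ is rank deficient whenever $\tau$ is collinear.

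Lemma 3(b) gives proper subsets $X_1,X_2,X_3$ of $J$, each lying in a part by the claim. If the three parts are distinct, their units are pinned in a triangle and have a rigid union. This contradicts minimality, as $r\ge5$. Otherwise $\tau$ lies in one part. That part has kept its generic shape, so $\tau$ is not collinear, again a contradiction.

*Step 3: Extension to all agents.* Let $I=V\setminus J$. There are $2|I|$ edges in $H_0\setminus J_0$, each with an end in $I$. Since $H_0$ is Laman, the Jacobian of their squared lengths with respect to the positions of $I$ is generically nonsingular. By Lemma 4, we can extend $\bar p$ to $V$ so that this Jacobian is nonsingular and no new collinear triple appears.

Extend $p^{(\nu)}$ to generic configurations tending to $\bar p$. By the implicit function theorem, $q^{(\nu)}$ extends, for large $\nu$, to configurations that tend to $\bar p$ and have the lengths of $p^{(\nu)}$ on $H_0$.

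For large $\nu$, the two configurations have the same sign on every triple that is not collinear in $\bar p$. This includes all of $T$. It also includes all triples in each unit, except the unit chosen in Case 2a. That unit has equal edge lengths by construction. Every other unit has the same shape in both configurations, by its spanning Henneberg subgraph. Thus all lengths on $H\supseteq G$ agree, and $p^{(\nu)}$ is not determined by signs. ∎

**Corollary 2.** Let $G$ be rigid in the plane, with $n\ge3$.

(a) If $G$ is 3-connected and has a bridge, then some generic configuration is not determined by its edge lengths and the signs of all $\binom n3$ areas.

(b) Let $G$ be Laman and let $T$ consist of triangles of $G$. Then $(G,T)$ determines generic configurations if and only if $G$ is a clique tree of triangles and $T$ contains all $n-2$ of them.

*Proof.* (a) Exhaust Rule 1 before each use of Rule 2. We show that a bridge always remains, so the closure is not complete. Rule 1 preserves bridges. A saturated 3-connected graph with a bridge is not a clique tree, so it has at least two units. One of them has exactly two pins, and by 3-connectivity it is a single edge. This edge is a bridge. It remains one after a use of Rule 2, which adds edges inside another unit.

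(b) There are no stresses, so $K_0=\mathbb R^n$ and the test needs $n-3$ steps. Each step merges at least two classes of triples having equal gradients on $K_j$. Hence $|T|\ge n-2$. On the other hand, $G$ is saturated and has no clique on four vertices. If it has $r$ units, it has $(2n-3-r)/2$ triangles by Lemma 5(a). So $r=1$ and $T$ contains every triangle. The converse follows from Rule 2. ∎

**Remark 2.** Consider the prism with triangles $123$ and $456$ and connecting edges $14$, $25$, $36$. Prescribing the areas of both triangles determines no generic target. Prescribing the signs of all twenty triples fails for some generic targets. Yet the value of the single area $S_{\{1,2,5\}}$, which agent 2 can measure from its neighbors, determines every generic target. Indeed, adding the edge $15$ produces a 3-connected circuit, which Rule 1 completes.

**Remark 3.** Determination by signs is not a generic property, so the word "every" in Theorem 2(a) matters. Let $G$ consist of the triangles $123$ and $234$, and let $T=\{123,124\}$. Place the triangles on opposite sides of their common edge, with acute angles $\theta_1,\theta_2$ at vertex 2. The signs determine the target if $\theta_1<\theta_2$, but not if $\theta_1>\theta_2$.

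## V. Conclusions

For generic formations on rigid graphs, we have characterized when distance and signed volume constraints leave exactly one shape. The answer is independent of the generic target. It is given by a rank test in every dimension $d\ge2$ and by a graph closure in the plane. The results identify which constraint sets can support convergence to the correct formation, but do not assert that a particular controller drives the errors to zero. We have not treated nonrigid distance graphs, or sign-only constraints for $d\ge3$.

## VI. Appendix

### A. Proof of Lemma 2

The derivative $DS_\tau(p)$ vanishes on infinitesimal translations and rotations, which form $\ker R(p)$. So there is an $\omega\in\mathbb R^E$ with $DS_\tau(p)=\omega^\top R(p)$. Lemma 1, applied to $f=(\gamma_G,S_\tau)$, gives $DS_\tau(q)=\omega^\top R(q)$ with the same $\omega$.

Put $s=S_\tau(p)\ne0$ and $A=A_\tau(q)$, so that $\det A=1$. By (1), the two identities say that, for all $u$,
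$$s\operatorname{tr}A_\tau(u)=\sum_{ij\in E}\omega_{ij}(p_i-p_j)^\top(u_i-u_j),$$
$$s\operatorname{tr}\big(A^{-1}A_\tau(u)\big)=\sum_{ij\in E}\omega_{ij}(q_i-q_j)^\top(u_i-u_j).$$
Let $B$ be any $d\times d$ matrix. Substitute $u_i=Bq_i$ in the first identity and $u_i=B^\top p_i$ in the second. The right-hand sides coincide, as in the Maxwell–Betti reciprocity principle. Hence $\operatorname{tr}(BA)=\operatorname{tr}(BA^{-\top})$ for all $B$. Thus $A=A^{-\top}$, and $A\in SO(d)$. ∎

### B. Proof of Lemma 4

We follow the method of [17], which rests on the following theorem of Lovász. For nonzero subspaces $\mathcal F_e$ of a finite-dimensional real vector space and a general hyperplane $\mathcal H$,
$$\dim\sum_{e\in F}(\mathcal F_e\cap\mathcal H)=\min\sum_j\Big(\dim\sum_{e\in F_j}\mathcal F_e-1\Big),\tag{10}$$
where the minimum is over partitions $\{F_j\}$ of $F$ into nonempty sets.

The two coordinate differences $\xi_e,\eta_e$ along an edge $e$ are affine functions of the positions of $I$. Let $\mathcal F_e$ be their span. The affine functions vanishing at a general position $p_I$ form a general hyperplane $\mathcal H$, on which taking linear parts is injective. The line $\mathcal F_e\cap\mathcal H$ is spanned by $\eta_e(p_I)\xi_e-\xi_e(p_I)\eta_e$. Its linear part is the row of $e$, with each vertex block turned by a right angle. So (10) is the rank in question.

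Identify all vertices outside $I$, and let $k_j$ be the size of a spanning forest of $F_j$ in the resulting graph. The dimension of $\sum_{e\in F_j}\mathcal F_e$ is $2k_j+1$ if this space contains the constants, and $2k_j$ otherwise. Because the fixed points are distinct, it contains the constants exactly when $F_j$ contains a path between two of them. Thus (10) depends only on the graph. ∎

### C. Proof of Lemma 5

We first show that each M-connected component is a clique tree. Suppose it has a separating pair $\{i,j\}$ that is not an edge. Take a circuit with edges on both sides, and let its two portions have $n_1$ and $n_2$ vertices. The circuit is 2-connected, so both portions contain $i$ and $j$. Its number of edges is
$$2(n_1+n_2-2)-2=(2n_1-3)+(2n_2-3).$$
Both portions are independent, so both are Laman and hence 2-connected. This gives four internally disjoint paths from $i$ to $j$, contrary to saturation.

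Every separating pair is therefore an edge. Splitting repeatedly along these edges leaves triangles and 3-connected subgraphs. The latter are complete by saturation, so the component is a clique tree.

Start with the partition into M-components. Ranks add over its members, and this remains true when members are merged. Two members cannot share two vertices, since the rank of their union would be less than the sum of their ranks. A triangle not contained in one member therefore has its edges in three members, which meet only at its corners. Their union is again a clique tree. Merge them, and repeat until (a) holds.

For (b), additivity of rank gives $\sum_U(2|V(U)|-3)=2|\bigcup_U V(U)|-3$, which is (2). The union is 2-connected, so every member has at least two pins. Finally,
$$\sum_{v\text{ pin}}c_v\le2\sum_{v\text{ pin}}(c_v-1)=3r-3,$$
so some member has fewer than three pins. ∎
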